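# Iterated-logarithm upper bounds for cross-validation errors with an application to the lasso

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much of the complexity of an $\ell_1$-type model class reaches the validation folds in $K$-fold cross-validation ($K$-CV). Suppose the centered losses lie in the absolute convex hull of $N$ bounded functions with variances at most $\sigma^2$ and a covariance matrix of norm at most $\kappa\sigma^2$. At confidence level $1-\delta$, existing general bounds pay either $\log N$ or $\log(1/\delta)$ at the fold size $n/K$. We show that a learning rule that ignores the order of its training set pays only $\log\kappa+\log\log(1/\delta)$ in the leading term. No stability is assumed. For bounded $\kappa$ and many large folds, the worst-case deviation is asymptotically $\sigma\sqrt{2K\log\log(1/\delta)/n}$, against $\sigma\sqrt{2K\log(1/\delta)/n}$ for rules that may use the order. We also find the minimax order of the gap between CV and training errors in all five parameters, for $\log(1/\delta)$ up to about $\sqrt{n/K}$. The bound extends to subexponential losses and applies to the lasso class.

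## 1. Introduction

A cross-validation error (CV error) is useful only if we know how far it can stray. Xu, Hong and Fisher (2020) bound it by the average training error, a deviation term and two Rademacher complexities, one at the training size and one at the validation size. For a lasso class with $p$ variables, the second complexity is typically of order $\sqrt{K\log p/n}$, and it dominates the first when $K$ is large.

That term is the cost of choosing a model after looking at the validation fold. A learning rule never sees the validation fold, and usually does not even see where the other folds begin and end. In this paper, we ask how many of the variables such a rule can exploit. For weakly correlated variables the answer is about $\log(1/\delta)$.

### 1.1. $K$-fold cross-validation

The sample is divided into $K\ge2$ folds of size $m=n/K$. In each round, a model is fitted to $K-1$ folds and evaluated on the remaining one. Averaging over rounds gives the *CV error*, the *average training error* and the *average population error* of the $K$ fitted models.

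Following Du et al. (2026), we call a rule *fold-blind* if it cannot see how its training set is divided into folds. Any rule becomes fold-blind if its training set is reshuffled before each fit. Nested CV that reuses the outer folds as inner folds is generally not fold-blind.

### 1.2. Relevant literature

Two kinds of bound apply to arbitrary rules. Uniform bounds, such as that of Xu et al. (2020), take a supremum over the class on every fold. Hold-out bounds use the fact that the CV error is no more variable than the error on a single fold (Blum, Kalai and Langford, 1999), and give $\sqrt{\log(1/\delta)/m}$. Better bounds have required more of the rule: either stability (Abou-Moustafa and Szepesvári, 2017; Bayle et al., 2020), or empirical risk minimization at the price of a polynomial dependence on $1/\delta$ (Kearns and Ron, 1999; Cornec, 2010).

Recent work suggests that fold-blindness alone gains little. Nachum, Urbanke and Weinberger (2025) give symmetric rules whose mean squared error has the hold-out order $1/m$. Du et al. (2026) and Pintelas (2026) find the exact constant: for large folds, fold-blindness reduces the worst-case variance by a factor of at most $e$. The closest result to ours is Theorem 4 of Du et al. It shows that fold-blindness does not improve the worst-case tail exponent at all when the class is unrestricted. Their example selects the best of about $\delta^{-(K-1)}$ models. These results leave open what happens for a given class of moderate complexity.

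Several of our tools come from elsewhere. Lemma A.2 is a known correlation inequality for permutations (Carlen, Lieb and Loss, 2006; Barthe et al., 2011), which has also been applied to repeated CV in arXiv:2612.47677. One step of Lemma A.1 is a relative of the lemma of Chang (2002), by which a set of density $\delta$ can bias only about $\log(1/\delta)$ independent directions. Our lower bounds adapt the parity device of Kearns and Ron (1999) and of hat-guessing games (Butler et al., 2008). That shuffling makes selection harder is known in differential privacy (Cheu and Ullman, 2021).

### 1.3. Contribution

We prove that, for every fold-blind rule, the factor $\log(1/\delta)$ in the leading term of the hold-out bound can be replaced by $\log\kappa+\log\log(1/\delta)$. The size of the class is charged only at the full sample size. Thus fold-blindness, which is worth a constant factor in worst-case variance, is worth an extra logarithm in the tails.

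We then show that the iterated logarithm and its constant are exact, and that rules which see the folds attain the hold-out bound on the same class. We also show that the dependence on $\kappa$ has the optimal order.

Section 2 gives the definitions and assumptions. Section 3 contains the upper bounds and section 4 the matching lower bounds. Section 5 treats the lasso. The proofs are in Appendix A.

## 2. Definitions and assumptions

**Definition 2.1 (Folds, rules and errors).**

1. The folds $V_1,\dots,V_K$ are the consecutive blocks of length $m$ in the sample $S=(Z_1,\dots,Z_n)$. The training set $T_q$ lists the points outside $V_q$ in their original order. The average of a function $f$ over a subsample $A$ is $\bar f(A)$.
2. A model $b\in\Lambda$ has loss $Q(b,z)$, population error $\mathcal R(b)=\mathbb EQ(b,Z)$ and empirical error $\mathcal R(b,A)$ on $A$.
3. A *rule* maps a training set and a random seed measurably into $\Lambda$. Its output on $T_q$ is $b_q$. It is *fold-blind* if reordering the training set does not change the distribution of the output.
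4. The deviations of the CV error from the average population error and from the average training error are
$$D=\frac1K\sum_{q=1}^K\big[\mathcal R(b_q,V_q)-\mathcal R(b_q)\big],\qquad G=\frac1K\sum_{q=1}^K\big[\mathcal R(b_q,V_q)-\mathcal R(b_q,T_q)\big].$$

Throughout, $\delta\in(0,1)$ and $L=\log(5/\delta)$. The letters $c$ and $C$ denote positive absolute constants, and $\asymp$ denotes equality up to such constants.

### 2.1. Complexity measures for a model class

**Definition 2.2 (Dictionary).** Mean-zero functions $\phi_1,\dots,\phi_N$ form a *dictionary* for $\Lambda$ if there is a measurable map $w$ such that
$$Q(b,z)-\mathcal R(b)=\sum_{j=1}^Nw_j(b)\phi_j(z),\qquad \|w(b)\|_1\le1,\quad\forall b\in\Lambda.$$
The dictionary has *parameters* $\sigma>0$ and $\kappa\in[1,N]$ if $\operatorname{var}\phi_j(Z)\le\sigma^2$ for all $j$ and the covariance matrix of $(\phi_j(Z))_{j\le N}$ has largest eigenvalue at most $\kappa\sigma^2$.

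Uncorrelated functions have $\kappa=1$, and $\kappa=N$ is always allowed. A small $\kappa$ does not mean a small Rademacher complexity. For $N\le e^m$ independent signs, $\kappa=1$ while the complexity on a fold is of order $\sqrt{\log(2N)/m}$, the largest possible.

### 2.2. Main assumptions

**A1.** The data are i.i.d. The seeds of the $K$ rounds are i.i.d. and independent of the data.

**A2.** The class $\Lambda$ has a dictionary of size $N$ with parameters $\sigma$ and $\kappa$.

**A3.** $|\phi_j|\le B$ for all $j$.

Under A1, consecutive folds are equivalent to randomly drawn folds. A2 covers finite classes, linear losses on an $\ell_1$ ball and squared loss on an $\ell_1$ ball. A3 is relaxed in Theorem 3.3. The rule need not minimize anything, and it may be arbitrarily unstable.

## 3. Upper bounds for CV errors

We first record the hold-out and uniform bounds in our notation. Write
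$$s_k(x)=\sigma\sqrt{2x/k}+Bx/(3k).$$

**Lemma 3.1.** *Under A1–A3, for any rule, with probability at least $1-\delta$,*
$$\max(|D|,|G|)\le\min\Big\{s_m(L),\ s_m(\log 2N)+B\sqrt{2L/n}\Big\}+s_{n-m}(L+\log 2N).$$

For fold-blind rules, both terms in the minimum can be far too large.

**Theorem 3.1 (Upper bound for the CV error).** *Under A1–A3, for any fold-blind rule and any $\epsilon\in(0,1/2]$, with probability at least $1-\delta$,*
$$\max(|D|,|G|)\le(1+\epsilon)\,\sigma\sqrt{\frac{2\log(\kappa L)}{m}}+\frac C\epsilon\,\varsigma,\tag{3.1}$$
*where*
$$\varsigma=\frac{\sigma}{\sqrt m}+\sigma\sqrt{\frac{L+\log N}{n}}+B\left(\frac{L+\log\kappa}{m}+\frac{\log N}{n}\right).$$

The first term of (3.1) is the usual bound for the expected maximum of $\kappa L$ fold averages. In $\varsigma$, the size $N$ appears only at the sample size $n$. The term $BL/m$ is at most $B/\sqrt m$ when $L\le\sqrt m$.

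The reason for the number $\kappa L$ is as follows. Condition on an event of probability $\delta$ that does not depend on the order of the sample, and cut a validation fold in two. By exchangeability, a function with a large average on the fold has a large average on both parts. Given everything except the second part, only about $\kappa L$ functions can be predicted to be large on that part. This short list is a symmetric function of the remaining data, so it carries no information about which of those points form the first part. A union bound over the list, applied to the first part, then gives (3.1).

For independent functions the terms of order $1/m$ disappear.

**Theorem 3.2 (Independent dictionary).** *Under A1–A3, suppose $\phi_1(Z),\dots,\phi_N(Z)$ are independent. For any fold-blind rule, with probability at least $1-\delta$,*
$$\max(|D|,|G|)\le CB\left(\sqrt{\frac{\log(eL)}m}+\sqrt{\frac{L+\log N}n}\right).$$
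*Consequently, for all $t\ge CB\big(\sqrt{\log K/m}+\sqrt{\log N/n}\big)$,*
$$\mathbb P\{\max(|D|,|G|)>t\}\le5\exp(-cnt^2/B^2).$$

Beyond this threshold, the CV error has the tail of a test set of size proportional to $n$. The hold-out bound has $n/K$ in the exponent.

For unbounded losses we use the Orlicz norm $\|X\|_{\Psi_1}=\inf\{u>0:\mathbb Ee^{|X|/u}\le2\}$.

**Theorem 3.3 (Subexponential losses).** *If A3 is replaced by $\max_j\|\phi_j(Z)\|_{\Psi_1}\le B_0$, then Theorem 3.1 holds with $B=B_0\log(4nN/\delta)$.*

## 4. Tightness of the upper bounds

For a given class and distribution, let $\mathrm{UB}_{\rm blind}(\delta)$ be the smallest $t$ such that $\mathbb P(G>t)\le\delta$ for every fold-blind rule. Define $\mathrm{UB}_{\rm all}(\delta)$ in the same way over all rules.

**Theorem 4.1 (Law of the iterated logarithm).** *Let $\phi_1,\phi_2,\dots$ be uniformly bounded, with mean zero and common variance $\sigma^2>0$. Suppose their finite covariance matrices have uniformly bounded eigenvalues. Let $\Lambda$ be the unit $\ell_1$ ball of $\mathbb R^N$, with centered loss $\sum_jb_j\phi_j$. Let $m,K,N\to\infty$ with $\log N=o(K)$. Then*
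$$\lim_{\delta\to0}\lim_{n\to\infty}\frac{\sqrt m\;\mathrm{UB}_{\rm blind}(\delta)}{\sigma\sqrt{2\log\log(1/\delta)}}=1,\qquad \lim_{\delta\to0}\lim_{n\to\infty}\frac{\sqrt m\;\mathrm{UB}_{\rm all}(\delta)}{\sigma\sqrt{2\log(1/\delta)}}=1,$$
*where each inner limit may be read as either $\liminf$ or $\limsup$. The same holds with $D$ in place of $G$.*

The leading constant of (3.1) is therefore exact for every such dictionary. The two limits concern the same class and the same data, so the difference between them is due entirely to the order of the training set.

Next, let $\mathrm{UB}^*(\delta)$ be the supremum of $\mathrm{UB}_{\rm blind}(\delta)$ over all distributions and classes satisfying A2 and A3 with $\sigma=B=1$ and given $N$ and $\kappa$.

**Theorem 4.2 (Minimax order).** *There is an absolute constant $\delta_0>0$ such that, if $\delta\le\delta_0$, $L\le\sqrt m$ and $\log N\le n$, then*
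$$\mathrm{UB}^*(\delta)\asymp\sqrt{\frac{L+\log N}{n}}+\sqrt{\frac{\min\{L,\ \log 2N,\ \log(\kappa L)\}}{m}}.$$

The three entries of the minimum come from the hold-out bound, the uniform bound and Theorem 3.1. In this range, no bound stated in terms of $(n,K,N,\kappa,\delta)$ can improve on all three by more than a constant factor.

## 5. Application to the lasso

Let $Q(b,z)=(y-\mathbf x^Tb)^2$. Suppose $(y,\mathbf x)$ is a linear function of a centered Gaussian vector $\xi\in\mathbb R^d$ with unit variances, whose correlation matrix has largest eigenvalue $\chi$. Write $y-\mathbf x^Tb=v(b)^T\xi$, and suppose $\|v(b)\|_1\le\alpha$ for all $b\in\Lambda$.

**Corollary 5.1.** *Under A1, for any fold-blind rule with values in $\Lambda$, with probability at least $1-\delta$,*
$$\max(|D|,|G|)\le C\alpha^2\left[\sqrt{\frac{\log(e\chi L)}m}+\sqrt{\frac{L+\log d}n}+\log\frac{nd}\delta\left(\frac{L+\log\chi}m+\frac{\log d}n\right)\right].$$

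For standardized data we may take $\xi=(y,\mathbf x)$ and $\alpha=1+\sup_\Lambda\|b\|_1$. A common factor is better treated as a separate coordinate. The simulations of Xu et al. (2020) use pairwise correlations of $1/2$, which corresponds to $x_j=(\xi_0+\xi_j)/\sqrt2$ and noise $\xi_{p+1}$, with independent $\xi_j$. If $\beta$ is the true coefficient vector, this gives $\chi=1$, $d=p+2$ and $\alpha=1+\sqrt2\sup_\Lambda\|b-\beta\|_1$. Up to the last term of the corollary, the validation complexity $\sqrt{K\log p/n}$ is then replaced by $\sqrt{K\log\log(1/\delta)/n}$.

The corollary uses only the $\ell_1$ constraint. It covers the constrained lasso, and also thresholded, relaxed, stepwise and nonconvex variants with data-driven tuning, provided they are fold-blind and their outputs stay in $\Lambda$. To cover $M$ rules at once, replace $\delta$ by $\delta/M$. The first term then grows only like $\sqrt{\log\log M/m}$.

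## 6. Conclusion

For classes with a well-conditioned dictionary, a fold-blind rule affects the validation folds as if the dictionary had about $\log(1/\delta)$ elements. A rule that sees the folds can use about $1/\delta$ of them. Reshuffling the training set before each fit moves any rule from the second case to the first.

There are two limitations. First, the results concern worst cases and rates. The extremal rules are artificial, particular estimators may do better, and the constant $C$ is too large for numerical use with few folds. Second, Theorem 4.2 is a minimax statement over classes. We do not determine $\mathrm{UB}_{\rm blind}$ for each individual class with strongly correlated losses.

## Appendix A. Mathematical proofs

We use three standard facts. In the first two, averages are over $k$ i.i.d. observations.

**(F1) Bernstein's inequality** (Boucheron, Lugosi and Massart, 2013, chapter 2). If $|X|\le1$ and $\mathbb EX^2\le v$, then $W=\bar X-\mathbb EX$ satisfies
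$$\log\mathbb Ee^{\lambda W}\le A+\frac{v\lambda^2}{2(k-\lambda/3)},\qquad0<\lambda<3k,$$
with $A=0$. This also holds for sampling without replacement (Hoeffding, 1963, Theorem 4). Any $W$ satisfying the display with some $A\ge0$ has mean at most $\sqrt{2vA/k}+A/(3k)$. It exceeds $\sqrt{2v(A+x)/k}+(A+x)/(3k)$ with probability at most $e^{-x}$.

**(F2) Bousquet's inequality** (Bousquet, 2002). Let $W$ be the largest average among finitely many mean-zero functions that are bounded by 1 and have variances at most $v$. With probability at least $1-e^{-y}$,
$$W\le\mathbb EW+\sqrt{2y(v+2\mathbb EW)/k}+y/(3k)\le2\mathbb EW+\sqrt{2vy/k}+4y/(3k).$$

**(F3) Binomial estimates.** Let $Y$ be a sum of $k$ independent signs divided by $\sqrt k$. Then $\mathbb P(v\le Y\le2v)\ge e^{-Cv^2}$ for $2\le v\le\sqrt k/2$. If $\log r\le2k$, the maximum of $r$ independent copies of $|Y|$ has $L^1$ and $L^2$ norms $\asymp\sqrt{\log2r}$.

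For the upper bounds we rescale so that $B=1$.

**Proof of Lemma 3.1.** Given $b_q$, the $q$th summand of $D$ satisfies (F1) with $k=m$ and $v=\sigma^2$. By Jensen's inequality, so do $\pm D$. Hence $|D|\le s_m(L)$ except with probability $2e^{-L}$.

Also, $|D|\le K^{-1}\sum_q\max_j|\bar\phi_j(V_q)|$. The right side has mean at most $s_m(\log2N)$ and changes by at most $2/n$ when one point changes. By McDiarmid's inequality, it exceeds its mean by more than $\sqrt{2L/n}$ with probability at most $e^{-L}$.

Finally, $|G-D|\le K^{-1}\sum_q\max_j|\bar\phi_j(T_q)|$. By Jensen's inequality, the right side satisfies (F1) with $k=n-m$ and $A=\log2N$. Thus
$$\mathbb P\{|G-D|>s_{n-m}(L+\log2N)\}\le e^{-L}.\tag{A.1}$$
A union bound completes the proof. ∎

The next lemma is the main step. Call a law $\mathbb P^*$ of $S$ *admissible* if it has a density $\rho\le e^L$ with respect to $\mathbb P$ that is symmetric in the $n$ points. Write $S=(T,V)$, where $V$ consists of the last $m$ points. Let $J\in\{1,\dots,N\}$ be a function of $T$ and of randomness independent of $S$. Fix an integer $h$ with $1\le h\le m/2$, and put
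$$H=\log(\kappa L),\qquad a=s_{n-h}(\log 2N+2L),\qquad t_0=\sigma\sqrt{\frac{2H}{m-h}}+\frac Hh+2a.$$

**Lemma A.1.** *For every admissible $\mathbb P^*$ and every $x\ge0$,*
$$\mathbb P^*\left\{\bar\phi_J(V)>t_0+11\left(\sigma\sqrt{\frac xh}+\frac{L+x}h\right)\right\}\le7e^{-x}.$$

**Proof.** The claim is trivial for $x<1$. For $x>L$, (F1) gives $\mathbb P^*\{\bar\phi_J(V)>s_m(2x)\}\le e^{L-2x}\le e^{-x}$, which suffices. So let $1\le x\le L$, and put
$$\eta=\sigma\sqrt{x/h}+L/h.$$
Write $V=(V',V'')$, where $V''$ consists of the last $h$ points, and let $T^+=(T,V')$.

*Step 1: the two parts of the fold agree.* Under $\mathbb P$, the index $J$ is independent of $V$. Since $\mathbb E\phi_j^4\le\sigma^2$, (F1) shows that
$$\overline{\phi_J^2}(V)\le\sigma^2+s_m(2L)\le2\sigma^2+2L/m$$
except with $\mathbb P$-probability $e^{-2L}$. The exceptional $\mathbb P^*$-probability is at most $e^{-L}\le e^{-x}$.

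Under $\mathbb P^*$, given $T$, $J$ and the unordered points of $V$, the part $V''$ is a sample without replacement from $V$. When the last display holds, (F1) gives, except with conditional probability $2e^{-x}$,
$$|\bar\phi_J(V'')-\bar\phi_J(V)|\le\sqrt{2(2\sigma^2+2L/m)x/h}+x/(3h)\le3\eta.$$
The corresponding difference for $V'$ is $h/(m-h)\le1$ times as large. Hence, except with $\mathbb P^*$-probability $3e^{-x}$,
$$\bar\phi_J(V)\le\min\{\bar\phi_J(V'),\bar\phi_J(V'')\}+3\eta.\tag{A.2}$$

*Step 2: a short list.* Let $\rho^+$ be the marginal density of $T^+$. The conditional law $\nu$ of $V''$ given $T^+$ has density $\rho(T^+,\cdot)/\rho^+(T^+)$ with respect to the i.i.d. law. Define
$$\mathcal J(T^+)=\big\{j:\ \nu\{\bar\phi_j(V'')>8\eta\}>e^{-x}\big\}.$$
Both $\rho^+$ and $\mathcal J$ are symmetric functions of $T^+$. Since $J$ and $V''$ are independent given $T^+$,
$$\mathbb P^*\{J\notin\mathcal J,\ \bar\phi_J(V'')>8\eta\}\le e^{-x}.\tag{A.3}$$

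Let $k=\lceil\kappa L\rceil$ and $M=\lceil2ke^x\rceil$. We claim that $|\mathcal J|<M$ whenever $\rho^+(T^+)\ge e^{-x}$. Suppose not. Fix such a $T^+$ and $M$ members of $\mathcal J$. Let $W$ be the mean of the $k$ largest of their averages $\bar\phi_j(V'')$. Under $\nu$, the expected number of these averages that exceed $8\eta$ is more than $Me^{-x}$. Therefore
$$\nu\{W>8\eta\}\ge e^{-x}-k/M\ge e^{-x}/2.\tag{A.4}$$

Now consider $W$ under the i.i.d. law. We have $e^{\lambda W}\le k^{-1}\sum_je^{\lambda\bar\phi_j(V'')}$, where the sum runs over the $M$ members, and $\log(M/k)\le3x$. So (F1) gives $\mathbb EW\le s_h(3x)$. Moreover, $W$ is the largest average of the functions $k^{-1}\sum_{j\in A}\phi_j$ over $k$-element sets $A$ of these members. These functions have variances at most $\kappa\sigma^2/k\le\sigma^2/L$. By (F2) with $y=4L$, except with probability $e^{-4L}$,
$$W\le2\sigma\sqrt{6x/h}+2x/h+\sigma\sqrt{8/h}+16L/(3h)\le8\eta.$$
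The density of $\nu$ is at most $e^{L+x}$, so $\nu\{W>8\eta\}\le e^{-2L}\le e^{-x-1}$. This contradicts (A.4) and proves the claim. Note that $\mathbb P^*\{\rho^+<e^{-x}\}\le e^{-x}$ and $\log M\le H+3x$.

*Step 3: a union bound over the list.* By (F1), except with $\mathbb P$-probability $e^{-2L}$, and hence except with $\mathbb P^*$-probability $e^{-x}$,
$$\bar\phi_j(T^+)\le a\quad\text{and}\quad\overline{\phi_j^2}(T^+)\le\sigma^2+a\qquad\text{for all }j.$$
Condition on the unordered points of $T^+$, and suppose that these inequalities and $\rho^+\ge e^{-x}$ hold. The list $\mathcal J$ is now fixed, and under $\mathbb P^*$ the part $V'$ is a sample without replacement from $T^+$. Put $y=H+4x$. By (F1), except with conditional probability $Me^{-y}\le e^{-x}$,
$$\max_{j\in\mathcal J}\bar\phi_j(V')\le a+\sqrt{\frac{2(\sigma^2+a)y}{m-h}}+\frac y{3(m-h)}\le2a+\sigma\sqrt{\frac{2y}{m-h}}+\frac yh\le t_0+4\eta.\tag{A.5}$$

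The exceptional probabilities sum to $7e^{-x}$. Outside these events, (A.2) and (A.3) give $\bar\phi_J(V)\le11\eta$ if $J\notin\mathcal J$. If $J\in\mathcal J$, then (A.2) and (A.5) give $\bar\phi_J(V)\le t_0+7\eta$. ∎

To pass from one round to $K$ rounds, we use a case of Proposition 21 of Barthe et al. (2011). We include their semigroup argument for completeness.

**Lemma A.2.** *Let $(I_1,\dots,I_K)$ be a uniformly random partition of $\{1,\dots,n\}$ into sets of size $m$, and let $F$ be a positive function of such sets. Then $\mathbb E\prod_qF(I_q)\le(\mathbb EF(I_1)^2)^{K/2}$.*

**Proof.** Let $f_0=F^2$ and $\partial_tf_t(I)=\sum_\tau[f_t(\tau I)-f_t(I)]$, where $\tau$ runs over all transpositions. Then $f_t$ is positive and converges to the constant $\mathbb EF(I_1)^2$. Put $\Phi_t=\prod_qf_t(I_q)^{1/2}$. A transposition changes at most two sets of the partition, so the arithmetic–geometric mean inequality gives
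$$\partial_t\Phi_t=\Phi_t\sum_\tau\frac12\sum_q\left[\frac{f_t(\tau I_q)}{f_t(I_q)}-1\right]\ge\sum_\tau(\Phi_t\circ\tau-\Phi_t).$$
The right side has mean zero. Hence $\mathbb E\Phi_0\le\lim_{t\to\infty}\mathbb E\Phi_t$. ∎

**Proof of Theorem 3.1.** If $\epsilon m<1$, the result follows from $\max(|D|,|G|)\le2$. Otherwise let $h=\lfloor\epsilon m\rfloor\ge\epsilon m/2$. Adjoin the functions $-\phi_j$ to the dictionary. This doubles $N$ and $\kappa$, which affects only the constant in (3.1). We may then take each $w(b)$ to be a probability vector. Run the rule on $T$, and draw $J$ from the weights of its output.

Put
$$u=1+\frac LK,\qquad t_1=t_0+11\left(\sigma\sqrt{\frac uh}+\frac Lh\right),\qquad\Delta=11\left(\frac\sigma{\sqrt{uh}}+\frac1h\right).$$
Since $\sqrt x\le\sqrt u+x/\sqrt u$, Lemma A.1 gives $\mathbb P^*\{\bar\phi_J(V)>t_1+\Delta x\}\le7e^{-x}$. Integrating this tail,
$$\mathbb E^*\exp\{(\bar\phi_J(V)-t_1)/(2\Delta)\}\le8\quad\text{for every admissible }\mathbb P^*.\tag{A.6}$$

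For a set $I$ of $m$ indices, let $S_I$ be the corresponding points and let $b_I$ be the output on the other points. Define
$$F_S(I)=\mathbb E_{\rm seed}\exp\left\{\frac{\mathcal R(b_I,S_I)-\mathcal R(b_I)-t_1}{4\Delta}\right\},\qquad\Theta(S)=\binom nm^{-1}\sum_IF_S(I)^2.$$
Because the rule is fold-blind, permuting $S$ merely permutes the values $F_S(I)$. Thus $\Theta$ is symmetric, and all its summands have the same mean under an admissible law. By Jensen's inequality and (A.6), $\mathbb E^*\Theta\le8$ for every such law. It follows that
$$\mathbb P\{\Theta>8\}<e^{-L},$$
since otherwise conditioning on $\{\Theta>8\}$ would give an admissible law with $\mathbb E^*\Theta>8$.

Let $I_q$ be the index set of fold $q$. Since the seeds are independent,
$$\mathbb E\big[\mathbf 1_{\{\Theta\le8\}}e^{K(D-t_1)/(4\Delta)}\big]=\mathbb E\Big[\mathbf 1_{\{\Theta\le8\}}\prod_qF_S(I_q)\Big].$$
By exchangeability, the right side is unchanged if the partition is made uniformly random and independent of $S$. Lemma A.2 then bounds it by $8^{K/2}$. By Markov's inequality, except with total probability $2e^{-L}$,
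$$D\le t_1+4\Delta\big(\tfrac12\log8+L/K\big)\le t_0+66\,\sigma\sqrt{u/h}+55u/h+11L/h.\tag{A.7}$$

The same argument applies to $-D$. Together with (A.1), the failure probability is at most $5e^{-L}=\delta$. Finally, $(m-h)^{-1/2}\le(1+\epsilon)m^{-1/2}$, $u/m=1/m+L/n$ and $H\le L+\log\kappa$. Substituting these gives (3.1). ∎

**Proof of Theorem 3.2.** Take $\sigma=B=1$ and $\kappa=1$. In the proof of Lemma A.1, replace $\eta$ by $\sqrt{x/h}+x/h$. Step 1 holds because $\overline{\phi_J^2}\le1$, and Step 3 is unchanged.

For Step 2, consider a sum of $k$ distinct members of $\{\pm\phi_j\}$. After cancellation, it is a sum of at most $k$ independent variables bounded by 1. Hoeffding's inequality and a union bound therefore replace (F2):
$$\mathbb P\{W>8\eta\}\le(eM/k)^ke^{-32kx}\le e^{-28kx}\le e^{-4L}.$$

Hence (A.7) holds without its last term. Take $h=\lfloor m/2\rfloor$; the case $m=1$ is trivial. If any of $H/h$, $u/h$ and $(\log2N+2L)/(n-h)$ exceeds 1, the first claim is trivial. Otherwise each is at most its square root, and the first claim follows. For the second claim, use $\log(eL)\le\log K+L/K$ and take $L=cnt^2$. ∎

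**Proof of Theorem 3.3.** The set $A=\{z:\max_j|\phi_j(z)|\le B\}$ has $\pi:=\mathbb P(Z\notin A)\le\delta/(2n)$. With probability at least $1-\delta/2$, all $n$ points lie in $A$. Conditionally on this event, they are i.i.d.

Under the conditional law, each $\phi_j$ has absolute mean at most $\sigma\sqrt\pi/(1-\pi)\le\sigma/\sqrt n$. The recentered functions form a dictionary bounded by $2B$, with parameters $\sigma\sqrt{1+1/n}$ and $\kappa$. Recentering leaves $G$ unchanged and changes $D$ by at most $\sigma/\sqrt n$. Apply Theorem 3.1 at level $\delta/2$. Since $\kappa\le N$, all changes in the bound are absorbed by $C\varsigma$. ∎

The lower bounds rest on a checksum that can be computed without knowing the folds. For a function $\psi$ with values in $\mathbb R^r$, write $Y_q=\sqrt m\,\bar\psi(V_q)$ and $Y_{-q}=\sqrt m\,\bar\psi(T_q)$.

**Lemma A.3.** *Let $0<\gamma\le1$ and let $\mathcal E$ be an event determined by $S$. There is a symmetric function $\hat Y$ of the training set such that, with probability at least $(\gamma/2)^{2r}\,\mathbb P(\mathcal E)$, the event $\mathcal E$ holds and*
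$$|\hat Y_j(T_q)-Y_{qj}|\le\gamma(1+Y_{qj}^2)\qquad\text{for all }q\text{ and }j.$$

**Proof.** Let $k=1+\lceil2/\gamma^2\rceil\le4/\gamma^2$. Divide the torus $(\mathbb R/2k\gamma\mathbb Z)^r$ into $k^r$ cubes of side $2\gamma$. For some cube, with center $y_0$, the probability that $\mathcal E$ holds and $\sum_qY_q$ falls in that cube is at least $k^{-r}\mathbb P(\mathcal E)$.

Let $\hat Y(T)$ be the representative in $[-k\gamma,k\gamma)^r$ of $y_0-m^{-1/2}\sum_{z\in T}\psi(z)$. On the event just described, $\hat Y(T_q)$ is congruent to $Y_q+e$ with $\|e\|_\infty\le\gamma$, for all $q$ at once. If $|Y_{qj}|<(k-1)\gamma$, the error in coordinate $j$ is at most $\gamma$. Otherwise $|Y_{qj}|\ge2/\gamma$, and the error is at most $k\gamma+|Y_{qj}|\le\gamma+2|Y_{qj}|\le\gamma(1+Y_{qj}^2)$. ∎

**Proof of Theorem 4.1.** Rescale so that $\sigma=1$. For fixed $\delta$ we have $\sqrt m\,\varsigma\to1$. The upper bounds follow from Theorem 3.1, with $\epsilon$ arbitrarily small, and from Lemma 3.1.

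For the lower bounds, fix $r$. Let $\mu_r$ be the expected largest absolute value of $r$ independent standard normal variables, so that $\mu_r\sim\sqrt{2\log r}$. Each row of the infinite covariance matrix is square-summable. We can therefore choose $r$ dictionary elements $\psi=(\psi_1,\dots,\psi_r)$ whose covariance matrix is arbitrarily close to the identity. Choose them so that a centered Gaussian vector $g$ with this covariance has $\mathbb E\|g\|_\infty>\mu_r-1$.

We have $\mathbb E\|Y_q\|_2^2=r$ and $\mathbb E\|Y_{-q}\|_2^2=r/(K-1)$. By the central limit theorem and the inequalities of Chebyshev and Markov, the event
$$\mathcal E=\Big\{\tfrac1K\sum_q\|Y_q\|_\infty\ge\mu_r-1,\quad\tfrac1K\sum_q\|Y_q\|_2^2\le3r,\quad\tfrac1K\sum_q\|Y_{-q}\|_\infty\le1\Big\}$$
has probability at least $1/2$ for large $n$.

*Fold-blind rules.* Apply Lemma A.3 with $\gamma=1/r$. Output the signed coordinate vector $b$ that maximizes $\langle b,\hat Y(T)\rangle$. Then
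$$\langle b_q,Y_q\rangle\ge\|Y_q\|_\infty-2\|\hat Y(T_q)-Y_q\|_\infty.$$
With probability at least $\frac12(2r)^{-2r}$, we obtain $\sqrt m\,D\ge\mu_r-9$ and $\sqrt m\,G\ge\mu_r-10$. For small $\delta$, this probability exceeds $\delta$ when $r=\lfloor\log(1/\delta)/(3\log\log(1/\delta))\rfloor$. For this choice, $\mu_r\sim\sqrt{2\log\log(1/\delta)}$.

*All rules.* Number the $2r$ signed coordinate vectors modulo $2r$, and let $\ell_q$ be the number of the one that maximizes $\langle b,Y_q\rangle$. For some residue $\ell$, the event $\mathcal E\cap\{\sum_q\ell_q\equiv\ell\}$ has probability at least $1/(4r)$. A rule that cuts its training set into blocks of length $m$ can output the vector numbered $\ell-\sum_{q'\ne q}\ell_{q'}$. On this event it finds the maximizer in every round, so $\sqrt m\min(D,G)\ge\mu_r-2$. Take $r=\lfloor1/(5\delta)\rfloor$. ∎

**Proof of Theorem 4.2.** If the minimum equals $L$ or $\log2N$, the upper bound follows from Lemma 3.1. Otherwise $\log\kappa\le L\le\sqrt m$, and it follows from Theorem 3.1.

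For the lower bound, smaller dictionaries may be padded with zeros. We begin with a general construction. Let $\psi$ have $r$ coordinates with mean zero and variance one. Let $\Lambda\subset[-\alpha,\alpha]^r$ be finite and symmetric, with centered loss $\langle b,\psi\rangle$. Put $\|y\|=\max_{b\in\Lambda}\langle b,y\rangle$ and $\mu=\mathbb E\|Y_1\|\le\alpha r$, and suppose $\mathbb E\|Y_1\|^2\le C\mu^2$.

The variable $\Xi=K^{-1}\sum_q\|Y_q-Y_{-q}\|$ satisfies $\mathbb E\Xi\ge\mu$ and $\mathbb E\Xi^2\le4\mathbb E\|Y_1\|^2$. By the Paley–Zygmund and Markov inequalities, there is an absolute $c_0\in(0,1)$ such that
$$\mathcal E=\Big\{\Xi\ge\mu/2,\quad K^{-1}\sum_q(r+\|Y_q\|_2^2)\le2r/c_0\Big\}$$
has probability at least $c_0$. Apply Lemma A.3 with $\gamma=c_0\mu/(16\alpha r)$, and let $b_q$ maximize $\langle b,\hat Y(T_q)-Y_{-q}\rangle$. This rule is fold-blind. With probability at least $c_0(\gamma/2)^{2r}$,
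$$\sqrt m\,G\ge\Xi-2\alpha\gamma K^{-1}\sum_q(r+\|Y_q\|_2^2)\ge\mu/4.\tag{A.8}$$

(a) Take $r=\min(N,\lfloor\sqrt L\rfloor)$ independent signs, with the signed coordinate vectors as $\Lambda$. By (F3), $\mu\asymp\sqrt{\log2r}$, and (A.8) holds with probability at least $e^{-Cr\log2r}$. This exceeds $\delta$ if $\delta_0$ is small. Thus
$$\mathrm{UB}^*\ge c\sqrt{\min(\log2N,\log L)/m},$$
and in particular $\mathrm{UB}^*\ge c/\sqrt m$.

(b) Let $Z=(i,\omega)$ be uniform on $\{1,\dots,r\}\times\{\pm1\}$, with $r\le m$. Take $\psi_j=\sqrt r\,\omega\mathbf 1\{i=j\}$ and $\Lambda=\{\pm r^{-1/2}\}^r$. The $2^r$ centered losses take the values $\pm1$, so they form a permitted dictionary if $2^r\le\kappa$.

Here $\mathbb E\|Y_1\|^2\le r$. Also $\mathbb EY_{1j}^4\le3+r/m\le4$, so Hölder's inequality gives $\mathbb E|Y_{1j}|\ge1/2$ and $\mu\ge\sqrt r/2$. Hence $\gamma\ge c_0/32$, and (A.8) holds with probability at least $e^{-Cr}$. For $\kappa\ge2$, take $r=\lfloor\min(\log_2\kappa,cL)\rfloor$ to obtain
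$$\mathrm{UB}^*\ge c\sqrt{\min(L,\log\kappa)/m}.$$
For $\kappa<2$, this follows from (a).

(c) Take $N$ independent signs and minimize the training error over the signed coordinate vectors. Then $G=D+K^{-1}\sum_q\|\bar\psi(T_q)\|_\infty$ and $\mathbb ED^2\le1/m$. By (F3) and the Paley–Zygmund and Chebyshev inequalities, $\mathrm{UB}^*\ge c\sqrt{\log N/n}-C/\sqrt m$. Combined with (a), this gives $\mathrm{UB}^*\ge c\sqrt{\log N/n}$.

(d) We show that $\mathrm{UB}^*\ge c\sqrt{L/n}$. Put $v=c_1\sqrt{L/K}$ for a small absolute constant $c_1$. If $v<2$, the claim follows from (a). Otherwise take a single sign $\psi$, the class $\Lambda=\{\pm1\}$ and the event $\mathcal E=\{v\le(-1)^qY_q\le2v\text{ for all }q\}$.

Apply Lemma A.3 to $\psi/v$ with $\gamma=1/6$, and output the sign of $\hat Y$. By (F3), with probability at least $e^{-CKv^2}/144>\delta$, the event $\mathcal E$ holds and $b_q=(-1)^q$ for all $q$. Let $\bar Y$ be the mean of the $Y_q$. On this event $|\bar Y|\le2v$, and $|K^{-1}\sum_q(-1)^q|\le1/3$, so
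$$\sqrt m\,G=\frac1{K-1}\sum_q(-1)^q(Y_q-\bar Y)\ge v/3.$$

The minimum in the theorem is at most $\min(\log2N,\log L)+\min(L,\log\kappa)$. Hence (a)–(d) complete the proof. ∎

**Proof of Corollary 5.1.** Regard $\xi$ as the observation. The functions $\phi_{jk}=\alpha^2(\xi_j\xi_k-\mathbb E\xi_j\xi_k)$ form a dictionary, with weights $v_j(b)v_k(b)/\alpha^2$. They have variances at most $2\alpha^4$ and $\Psi_1$ norms at most $C\alpha^2$. For any matrix $A$, $\operatorname{var}(\xi^TA\xi)\le2\chi^2\|A\|_F^2$. Apply Theorem 3.3 with $N=d^2$, $\sigma^2=2\alpha^4$, $\kappa=\chi^2$ and $\epsilon=1/2$. ∎
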